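\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nR}{\nabla\cR}
\newcommand{\Pip}{\Pi_\perp}
\newcommand{\baru}{\bar u}
\newcommand{\barv}{\bar v}
\newcommand{\barw}{\bar w}
\newcommand{\eps}{\epsilon}
\newcommand{\llog}{\ell_{\log}}
\newcommand{\lexp}{\ell_{\exp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of risk and parameter convergence\\ for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Telgarsky showed that gradient descent on the logistic risk follows a ray determined by the
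data, whether or not the data is separable. This paper gives a short, self-contained proof of their
theorem. The point of the ray lying a fixed distance ahead of an iterate always has lower risk than
that iterate, so the Pythagorean theorem confines the whole path to a paraboloid around the ray.
The argument treats the logistic and exponential losses together, applies from the first step, and
improves the squared directional error from $\cO(\ln\ln t/\ln t)$ to $\cO(1/\ln t)$.
\end{abstract}

\section{Introduction}

Given examples $((x_i,y_i))_{i=1}^n$ in $\R^d\times\{\pm1\}$, logistic regression seeks a predictor
$w$ with small \emph{empirical risk}
\[
  \cR(w):=\frac1n\sum_{i=1}^n\ell\bigl(-\ip{y_ix_i}{w}\bigr),
\]
where $\ell$ is the logistic loss $\llog(s):=\ln(1+e^s)$; the exponential loss $\lexp(s):=e^s$ is
also allowed below. The method under study is \emph{gradient descent},
$w_{j+1}:=w_j-\eta_j\nR(w_j)$.

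The risk need not have a minimizer. On linearly separable data, for instance, the iterates diverge
while their directions approach the maximum margin predictor \citep{soudry}. \citet{jt18} described
the path for arbitrary data. The examples split into a separable part, with maximum margin predictor
$\baru$, and a remainder, whose risk has a unique minimizer $\barv$ over its span $S$. Gradient
descent then follows the ray $\{\barv+r\baru:r\ge0\}$.

Most of their proof is spent on the rate at which $w_t/|w_t|$ approaches $\baru$. That part combines
a perceptron-type bound on $|w_t|$, a Fenchel--Young inequality, a two-case contraction estimate for
the excess risk, and a tuned warm start. The present paper replaces all four by one comparison with
the ray, and obtains the following statement.

\begin{theorem}[Summary of Theorems \ref{thm:struct}, \ref{thm:risk} and \ref{thm:param}]
\label{thm:main}
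Suppose $|y_ix_i|\le1$ for all $i$, and let $\ell\in\{\llog,\lexp\}$, $w_0=0$ and $0<\eta_j\le1$.
\begin{enumerate}
\item \textbf{(Risk.)} For all $t\ge1$,
\[
  \cR(w_t)-\inf_{w\in\R^d}\cR(w)=\cO\Bigl(\frac1t+\frac{\ln(t)^2}{\sum_{j<t}\eta_j}\Bigr).
\]
\item \textbf{(Parameters.)} The data determines a subspace $S$, and together with $\ell$ a vector
$\barv\in S$, with the following properties. Suppose $\eta_j=\Omega(1/\sqrt{j+1})$, and let $\barw_t$
minimize $\cR$ over $\{w:|w|\le|w_t|\}$. For all $t\ge2$ and $w\in\{w_t,\barw_t\}$,
\[
  |\Pi_Sw|=\cO(1)
  \qquad\text{and}\qquad
  |\Pi_Sw-\barv|^2=\cO\Bigl(\frac{\ln(t)^2}{\sqrt t}\Bigr).
\]
If some examples lie outside $S$, then their projections onto $S^\perp$ are linearly separable and
have a unique maximum margin predictor $\baru\in S^\perp$, and
\[
  |\Pi_{S^\perp}w_t|=\Theta(\ln t)
  \qquad\text{and}\qquad
  \Bigl|\frac{w}{|w|}-\baru\Bigr|^2=\cO\Bigl(\frac1{\ln t}\Bigr).
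\]
\end{enumerate}
The hidden constants depend on the problem but not on $t$.
\end{theorem}

This contains Theorem 1.1 of \citet{jt18}, whose second part takes $\eta_j=1/\sqrt{j+1}$ and bounds
the last quantity by $\cO(\ln\ln t/\ln t)$. They write $|\Pi_Sw_t|=\Theta(1)$, which has to be read
as boundedness: since $\Pi_Sw_t\to\barv$, a positive lower bound holds for large $t$ exactly when
$\barv\ne0$.

The sections below prove Theorem~\ref{thm:main} using only calculus and elementary convexity.

\paragraph{Problem structure (Section~\ref{sec:struct}).}
The ray is constructed, and the excess risk is bounded from above along it and from below away from
it.

\paragraph{Risk convergence (Section~\ref{sec:risk}).}
A standard one-step inequality compares the iterates with an arbitrary point. Choosing a \emph{fixed}
point of the ray bounds both the risk and $|w_t|$.

\paragraph{Parameter convergence (Section~\ref{sec:param}).}
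This section holds the new argument, which applies the same inequality to a \emph{moving} point of
the ray. There is a constant $K$ such that every iterate $w$ satisfies
\[
  \cR\bigl(\barv+(\ip{w}{\baru}+K)\baru\bigr)\le\cR(w).
\]
It follows in a few lines that $|w|\le\ip{w}{\baru}+2K$, both for $w=w_t$ and for $w=\barw_t$.

\paragraph{Related work (Section~\ref{sec:related}).}
The last section says which ideas are borrowed, and compares the proof with earlier ones.

\subsection{Notation}

Write $z_i:=y_ix_i$, so that $|z_i|\le1$, where $|\cdot|$ is the Euclidean norm. The orthogonal
projection onto a subspace $U$ is $\Pi_U$, and $\Pip:=\Pi_{S^\perp}$. The excess risk is
$\cE(w):=\cR(w)-\inf\cR$, and $\eps_t:=\cE(w_t)$. Throughout, $w_0=0$ and $0<\eta_j\le1$.

Both losses satisfy
\begin{equation}\label{eq:loss}
  0<\ell''\le\ell'\le\ell\le\exp,
  \qquad\text{and}\qquad
  \ell(s)\ge e^s/2\quad\text{for } s\le0.
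\end{equation}
For $\llog$, these follow from $x/(1+x)^2\le x/(1+x)\le\ln(1+x)\le x$ with $x=e^s$. Since
$|z_i|\le1$, they give
\begin{equation}\label{eq:self}
  \cR(0)\le1,\qquad |\nR(w)|\le\cR(w),\qquad 0\preceq\nabla^2\cR(w)\preceq\cR(w)\,\mathrm{Id}.
\end{equation}

\section{Problem structure}\label{sec:struct}

The ray is that of \citet{jt18}, and it can already be seen with four points in the plane.

\paragraph{An example.}
Let $z_1=(1,0)$, $z_2=z_3=(0,1)$ and $z_4=(0,-1)$. Moving along $\baru=(1,0)$ sends the loss of $z_1$
to zero and leaves the other losses unchanged. The other three points span the vertical axis $S$,
where helping one of them hurts another. Their best compromise under $\llog$ is $\barv=(0,\ln2)$.

\paragraph{Arbitrary data.}
Let $C$ be the cone of directions which hurt no example, and let $Z$ index the examples which some
such direction helps:
\[
  C:=\{u:\ip{z_i}{u}\ge0\text{ for all }i\},
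  \qquad
  Z:=\{i:\ip{z_i}{u}>0\text{ for some }u\in C\}.
\]
Put $S:=\operatorname{span}\{z_i:i\notin Z\}$. Split $\cR=\cR_S+\cR_c$, where $\cR_S$ collects the
terms with $i\notin Z$ and $\cR_c$ those with $i\in Z$. Note that $\cR_S(w)=\cR_S(\Pi_Sw)$.

\begin{theorem}\label{thm:struct}
An example $z_i$ lies outside $S$ if and only if $i\in Z$. Moreover, the following hold.
\begin{enumerate}
\item \textbf{(Offset.)} $\cR_S$ has a unique minimizer $\barv$ over $S$. There are $B\ge|\barv|$ and
$\lambda>0$ such that every $v\in S$ with $\cR_S(v)\le1$ satisfies $|v|\le B$ and
$\cR_S(v)\ge\cR_S(\barv)+\frac\lambda2|v-\barv|^2$.

\item \textbf{(Direction.)} If $Z\ne\emptyset$, then there are a unit vector $\baru\in S^\perp$ and
$\gamma\in(0,1]$ with
\begin{equation}\label{eq:margin}
  \min_{i\in Z}\ip{z_i}{\baru}=\gamma,
  \qquad\text{and}\qquad
  \min_{i\in Z}\ip{\Pip z_i}{w}\le\gamma\ip{\baru}{w}\quad\text{for all }w\in\R^d.
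\end{equation}
In particular, $\baru$ is the unique maximum margin predictor of $(\Pip z_i)_{i\in Z}$.

\item \textbf{(Ray.)} Let $\rho(r):=\barv+r\baru$, with the convention $\baru:=0$ and $\gamma:=1$ if
$Z=\emptyset$. Then $\inf\cR=\cR_S(\barv)$, and
\begin{equation}\label{eq:upper}
  \cE(\rho(r))\le e^{|\barv|-\gamma r}\qquad\text{for all }r\ge0.
\end{equation}
Every $w$ with $\cR(w)\le1$ satisfies
\begin{equation}\label{eq:lower}
  |\Pi_Sw|\le B
  \qquad\text{and}\qquad
  \cE(w)\ge\frac\lambda2|\Pi_Sw-\barv|^2+\cR_c(w).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:struct}. The offset comes from compactness, and $\gamma\baru$ is
the shortest vector in the convex hull of $(\Pip z_i)_{i\in Z}$.

\section{Risk convergence}\label{sec:risk}

One computation bounds both the risk and the norm of the iterates.

\begin{theorem}\label{thm:risk}
For all $t\ge1$,
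\[
  \eps_t\le\frac{e^{|\barv|}}{t}+\frac{|\barv|^2+\ln(t)^2/\gamma^2}{2\sum_{j<t}\eta_j}
  \qquad\text{and}\qquad
  |w_t|\le\frac{2\ln t}{\gamma}+2|\barv|+\sqrt{2e^{|\barv|}}.
\]
\end{theorem}

The tool is the usual one-step analysis of gradient descent, derived from \eqref{eq:self} in
Appendix~\ref{app:risk}.

\begin{lemma}\label{lem:step}
For all $j\ge0$, it holds that $\cR(w_{j+1})\le\cR(w_j)-\frac{\eta_j}2|\nR(w_j)|^2$, and hence
$\cR(w_j)\le1$. Moreover, for all $p\in\R^d$,
\begin{equation}\label{eq:step}
  |w_{j+1}-p|^2\le|w_j-p|^2+2\eta_j\bigl(\cR(p)-\cR(w_{j+1})\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $T:=\sum_{j<t}\eta_j\le t$ and $p:=\rho(\ln(t)/\gamma)$, so that
$|p|^2\le|\barv|^2+\ln(t)^2/\gamma^2$. Sum \eqref{eq:step} over $j<t$, and use
$\cR(w_{j+1})\ge\cR(w_t)$ and \eqref{eq:upper}:
\[
  |w_t-p|^2+2T\eps_t\le|p|^2+2T\cE(p)\le|p|^2+2Te^{|\barv|}/t.
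\]
Dropping the first term on the left gives the risk bound. Dropping the second gives
$|w_t|\le|p|+|w_t-p|\le2|p|+\sqrt{2e^{|\barv|}}$.
\end{proof}

\section{Parameter convergence}\label{sec:param}

Both the offset and the direction are controlled by the excess risk $\eps_t$, at every time and for
every choice of step sizes in $(0,1]$.

\begin{theorem}\label{thm:param}
Let $t\ge1$ and $w\in\{w_t,\barw_t\}$.
\begin{enumerate}
\item \textbf{(Offset.)} $|\Pi_Sw|\le B$ and $|\Pi_Sw-\barv|^2\le2\eps_t/\lambda$.
\item \textbf{(Direction.)} Suppose $Z\ne\emptyset$, and let $K:=(2B+\ln(3n))/\gamma$. Then
\[
  \ip{w}{\baru}\ge\frac{\ln(1/\eps_t)}{\gamma}-K
  \qquad\text{and}\qquad
  \Bigl|\frac{w}{|w|}-\baru\Bigr|^2\le\frac{8B+4\ln(3n)}{\max\{\gamma|w_t|,\ \ln(1/\eps_t)\}}.
\]
\end{enumerate}
\end{theorem}

The first part is immediate from \eqref{eq:lower}, because $\cR(w)\le\cR(w_t)\le1$. For the rest of
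the section, assume $Z\ne\emptyset$. Note that $K\ge B+1$, and that $\cR$ strictly decreases along
$\baru$ everywhere:
\begin{equation}\label{eq:forward}
  \ip{-\nR(w)}{\baru}=\frac1n\sum_{i\in Z}\ell'(-\ip{z_i}{w})\,\ip{z_i}{\baru}>0
  \qquad\text{for all }w\in\R^d.
\end{equation}

\subsection{Comparison with the ray}

Projecting a predictor onto the ray and then advancing by $K$ cannot increase its risk.

\begin{lemma}\label{lem:ahead}
If $\cR(w)\le1$ and $a:=\ip{w}{\baru}\ge0$, then
\[
  \cE(\rho(a+K))\le e^{B-\gamma(a+K)}\le\cE(w).
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:upper}. By \eqref{eq:margin} and \eqref{eq:lower}, some
$i\in Z$ has $\ip{z_i}{w}=\ip{\Pip z_i}{w}+\ip{z_i}{\Pi_Sw}\le\gamma a+B$. Keeping only this example
and using \eqref{eq:loss},
\[
  \cE(w)\ge\cR_c(w)\ge\frac{\ell(-\gamma a-B)}{n}\ge\frac{e^{-\gamma a-B}}{3n}=e^{B-\gamma(a+K)}.
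  \qedhere
\]
\end{proof}

\subsection{Convergence in direction}

The comparison places both $w_t$ and $\barw_t$ in the paraboloid $\{w:|w|\le\ip{w}{\baru}+2K\}$.

\begin{lemma}\label{lem:parab}
Let $t\ge1$, $w\in\{w_t,\barw_t\}$ and $a:=\ip{w}{\baru}$. Then $a\ge0$ and $0<|w|=|w_t|\le a+2K$.
\end{lemma}

\begin{proof}
\emph{Gradient descent.} Let $a_j:=\ip{w_j}{\baru}$ and $\delta_j:=a_{j+1}-a_j$. By
\eqref{eq:forward} and \eqref{eq:self}, $0<\delta_j\le\eta_j\cR(w_j)\le1$, so $a_j$ increases
strictly from $a_0=0$. Let $h_j:=|w_j-\rho(a_j)|$ be the distance from $w_j$ to the ray. Since
$w_j-\rho(a_j)$ is orthogonal to $\baru$,
\[
  |w_j-\rho(r)|^2=h_j^2+(r-a_j)^2\qquad\text{for all }r.
\]
Take $p:=\rho(a_{j+1}+K)$. Lemma~\ref{lem:ahead} gives $\cR(p)\le\cR(w_{j+1})$, so \eqref{eq:step}
gives $|w_{j+1}-p|\le|w_j-p|$. In other words,
\begin{equation}\label{eq:pyth}
  h_{j+1}^2+K^2\le h_j^2+(K+\delta_j)^2.
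\end{equation}
Thus $h_{j+1}^2-h_j^2\le(2K+1)\delta_j$, and summing from $h_0=|\barv|\le B$ yields
\begin{equation}\label{eq:height}
  h_t^2\le B^2+(2K+1)a_t.
\end{equation}
As $K\ge B+1$, it follows that $|w_t-\barv|^2=a_t^2+h_t^2\le(a_t+K+1)^2$, and then
$|w_t|\le a_t+2K$.

\emph{The constrained optimum.} Let $w=\barw_t$. By \eqref{eq:forward}, any point in the open ball of
radius $|w_t|$ can be strictly improved within that ball. Hence
\begin{equation}\label{eq:minnorm}
  \cR(p)\le\cR(\barw_t)\quad\Longrightarrow\quad|p|\ge|w_t|,
\end{equation}
and in particular $|w|=|w_t|$. Also $a\ge0$, since otherwise $w-a\baru$ would have smaller norm and
smaller risk than $w$. By Lemma~\ref{lem:ahead}, \eqref{eq:minnorm} applies to $p=\rho(a+K)$, so
$|w_t|\le|\barv|+a+K\le a+2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}, second part]
Let $a:=\ip{w}{\baru}$. Since $a\ge0$ and $\cE(w)\le\eps_t$, Lemma~\ref{lem:ahead} gives
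$\gamma(a+K)\ge\ln(1/\eps_t)$. Together with Lemma~\ref{lem:parab},
\[
  \Bigl|\frac{w}{|w|}-\baru\Bigr|^2
  =2-\frac{2a}{|w|}
  \le\frac{4K}{a+2K}
  \le\frac{4\gamma K}{\max\{\gamma|w_t|,\ \ln(1/\eps_t)\}}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The structural claims are in Theorem~\ref{thm:struct}. The risk bound is Theorem~\ref{thm:risk} for
$t\ge2$, and $\eps_1\le1$. If $\eta_j=\Omega(1/\sqrt{j+1})$, then $\eps_t=\cO(\ln(t)^2/\sqrt t)$, and
so $\ln(1/\eps_t)\ge\ln(t)/3$ for large $t$. Theorem~\ref{thm:param} now gives both rates, as well as
$\ip{w_t}{\baru}=\Omega(\ln t)$. Finally, $\ip{w_t}{\baru}\le|\Pip w_t|\le|w_t|=\cO(\ln t)$ by
Theorem~\ref{thm:risk}. The finitely many remaining $t\ge2$ are absorbed in the constants, because
$\ip{w_t}{\baru}>0$.
\end{proof}

Theorem~\ref{thm:param} also covers the more explicit bounds in Theorem 4.1 of \citet{jt18}, which
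have the form $\cO\bigl((\ln n+\ln|w_t|)/(\gamma^2|w_t|)\bigr)$. Indeed, one may take
$B\le|\barv|+\sqrt{2/\lambda}$, a quantity hidden in their constants. Their separable case assumes
$\eta_j=1$, $t\ge5$ and $t/\ln(t)^3\ge n/\gamma^4$. There $B=0$ and
$\eps_t\le\ln(t)^2/(\gamma^2t)\le\sqrt{\ln(t)/t}\le t^{-1/4}$, so the squared directional error is at
most $16\ln(3n)/\ln t$.

\subsection{A faster asymptotic rate}

The proof of Theorem~\ref{thm:main} is complete, and does not use this subsection. \citet{jt18} left
open whether the faster rate of \citet{soudry} for separable data holds in general. It does, by a
second use of \eqref{eq:pyth} with a shifted ray and a smaller advance; the details are in
Appendix~\ref{app:param}. Note that the error below is not squared.

\begin{proposition}\label{prop:fast}
If $Z\ne\emptyset$ and $\eta_j=\Omega(1/\sqrt{j+1})$, then
$\bigl|w/|w|-\baru\bigr|=\cO(\ln\ln t/\ln t)$ as $t\to\infty$, for $w\in\{w_t,\barw_t\}$.
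\end{proposition}

\section{Related work}\label{sec:related}

The theorem reproved here is due to \citet{jt18}, and Sections~\ref{sec:struct} and~\ref{sec:risk}
follow their plan. The partition of the data, the use of $\ell''\le\ell$ for smoothness, the
comparison point $\rho(\ln(t)/\gamma)$, and the strong convexity argument over $S$ all come from
their paper. The partition in turn goes back to analyses of AdaBoost \citep{mrs,t12}. The
contribution here is the treatment of the direction in Lemmas~\ref{lem:ahead} and~\ref{lem:parab},
and its refinement in Proposition~\ref{prop:fast}.

The closest earlier argument is that of \citet{jdst}, from which the idea of a moving comparison
point is taken. For general losses, they show that gradient descent and the regularization path have
the same limiting direction $\baru$ whenever either has one. They compare $w$ with
$\Pi_Sw+(1+\alpha)|\Pip w|\baru$, which has lower risk once $\cE(w)$ is below a threshold depending
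on $\alpha$. They then run a perceptron-style analysis from that time on, and let $\alpha\to0$. This
gives no rate, and the limit of the regularization path is identified by a separate argument in the
manner of \citet{rosset}. In Lemma~\ref{lem:ahead}, the advance is additive, and it is measured from
$\ip{w}{\baru}$ instead of from the norm. For this reason the comparison holds from the first step,
and \eqref{eq:pyth} telescopes.

For separable data, removing the factor $\ln\ln t$ from the squared error is not new. With a constant
step size, \citet{soudry} obtain the rate of Proposition~\ref{prop:fast} through an asymptotic
expansion of $w_t$; the passage to a second problem on the support vectors in
Appendix~\ref{app:param} follows their treatment of degenerate data. \citet{jt21} obtain separable
rates by viewing the dual iterates as mirror descent. The component of $w_t$ orthogonal to $\baru$,
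whose analogue here has length $h_t$, is tracked by \citet{jt19,jt21} and by \citet{wbl}. Those works
control it for separable data under nondegeneracy conditions on the support vectors. The bound
\eqref{eq:height} lets it grow like $\sqrt{\ln t}$, and in exchange needs no assumption on the data.

Inequality \eqref{eq:step} is standard in convex optimization. It appears in this form in
\citet{jdst}, and \citet{paik} develop many consequences of its sum for a fixed comparison point. The
property used in \eqref{eq:pyth}, that a step does not move away from any point whose risk is below
that of the new iterate, also underlies the study of self-contracted sequences \citep{bd}.

\appendix

\section{Omitted proofs from Section~\ref{sec:struct}}\label{app:struct}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
By the definition of $Z$, every $u\in C$ is orthogonal to every $z_i$ with $i\notin Z$, so
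$C\subseteq S^\perp$. Adding up one witness for each $i\in Z$ gives $\tilde u\in C$ with
$\ip{z_i}{\tilde u}>0$ for all $i\in Z$. In particular, $z_i\notin S$ exactly when $i\in Z$.

\emph{Offset.} If $S=\{0\}$, take $\barv=0$, $B=0$ and $\lambda=1$. Otherwise, every nonzero $v\in S$
has $\ip{z_i}{v}<0$ for some $i\notin Z$. Indeed, if not, then $v+r\tilde u\in C\subseteq S^\perp$ for
large $r$, which forces $v\in S\cap S^\perp$. By compactness of the unit sphere of $S$, there is
$\sigma>0$ with
\[
  \max_{i\notin Z}\ip{-z_i}{v}\ge\sigma|v|\qquad\text{for all }v\in S.
\]
Hence $\cR_S(v)\ge\ell(\sigma|v|)/n\to\infty$ as $|v|\to\infty$. The convex set
$V:=\{v\in S:\cR_S(v)\le1\}$ contains $0$ and is therefore compact and nonempty, so it contains a
minimizer $\barv$ of $\cR_S$ over $S$. Let $B:=\max_{v\in V}|v|$. For $v\in V$ and $u\in S$,
\[
  u^\top\nabla^2\cR_S(v)\,u=\frac1n\sum_{i\notin Z}\ell''(-\ip{z_i}{v})\ip{z_i}{u}^2\ge\lambda|u|^2,
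  \qquad\text{where }\lambda:=\frac{\sigma^2}{n}\min_{|s|\le B}\ell''(s)>0.
\]
Taylor's theorem at $\barv$ gives the quadratic lower bound on $V$, and with it the uniqueness of
$\barv$.

\emph{Direction.} Let $P\subseteq S^\perp$ be the convex hull of $(\Pip z_i)_{i\in Z}$. Every point
of $P$ has positive inner product with $\tilde u$, so $0\notin P$. Write the point of $P$ nearest the
origin as $\gamma\baru$, with $|\baru|=1$ and $0<\gamma\le1$. First-order optimality gives
$\ip{p-\gamma\baru}{\baru}\ge0$ for all $p\in P$, so
$\ip{z_i}{\baru}=\ip{\Pip z_i}{\baru}\ge\gamma$ for $i\in Z$. Since $\gamma\baru\in P$, the number
$\gamma\ip{\baru}{w}$ is a weighted average of the numbers $\ip{\Pip z_i}{w}$, and so is at least
their minimum. These two facts give \eqref{eq:margin}. Any other unit vector $w$ has margin at most
$\gamma\ip{\baru}{w}<\gamma$.

\emph{Ray.} Every $w$ has $\cR(w)\ge\cR_S(\Pi_Sw)\ge\cR_S(\barv)$. On the other hand, by
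$\ell\le\exp$ and \eqref{eq:margin},
\[
  \cR(\rho(r))-\cR_S(\barv)=\cR_c(\rho(r))\le e^{|\barv|-\gamma r}\qquad\text{for }r\ge0.
\]
Thus $\inf\cR=\cR_S(\barv)$, and \eqref{eq:upper} holds. If $\cR(w)\le1$, then $\cR_S(\Pi_Sw)\le1$,
so \eqref{eq:lower} follows from the first part and
$\cE(w)=\cR_S(\Pi_Sw)-\cR_S(\barv)+\cR_c(w)$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Assume inductively that $\cR(w_j)\le1$, and let $g:=\nR(w_j)$ and $\phi(s):=\cR(w_j-sg)$. The descent
inequality is trivial if $g=0$. Otherwise, let $s$ be the largest number in $[0,\eta_j]$ with
$\phi(s)\le1$; it is positive because $\phi'(0)=-|g|^2<0$. On $[0,s]$, convexity gives $\phi\le1$,
and so $\phi''\le|g|^2$ by \eqref{eq:self}. Since $s\le1$,
\[
  \phi(s)\le\phi(0)-s|g|^2+\frac{s^2}{2}|g|^2\le\phi(0)-\frac s2|g|^2<1.
\]
By continuity and maximality, $s=\eta_j$, which proves the descent inequality. Combining it with
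convexity gives \eqref{eq:step}:
\begin{align*}
  |w_{j+1}-p|^2-|w_j-p|^2
  &=2\eta_j\ip{g}{p-w_j}+\eta_j^2|g|^2\\
  &\le2\eta_j\bigl(\cR(p)-\cR(w_j)\bigr)+2\eta_j\bigl(\cR(w_j)-\cR(w_{j+1})\bigr).
  \qedhere
\end{align*}
\end{proof}

\section{Omitted proofs from Section~\ref{sec:param}}\label{app:param}

Only the refinement remains; Theorem~\ref{thm:main} does not depend on it.

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $t$ be large, and put $M:=|w_t|=\Theta(\ln t)$. Let $I:=\{i\in Z:\ip{z_i}{\baru}=\gamma\}$ index
the support vectors, and choose $\Delta>0$ with $\ip{z_i}{\baru}\ge\gamma+\Delta$ for
$i\in Z\setminus I$. On the subspace $W:=(S+\R\baru)^\perp$, define
\[
  F(q):=\frac1n\sum_{i\in I}e^{-\ip{z_i}{\barv+q}},
  \qquad
  \mu:=\inf_{q\in W}F(q).
\]
A convex combination of $(\Pip z_i)_{i\in Z}$ which equals $\gamma\baru$ can only use indices in $I$.
So every $q\in W$ has $\ip{z_i}{q}\le0$ for some $i\in I$, and $\mu\ge e^{-B}/n>0$.

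\emph{A shifted ray.} The function $F$ is an exponential risk for the examples
$(\Pi_Wz_i)_{i\in I}$, with positive weights. Appendix~\ref{app:struct} applies to it with the level
$1$ replaced by $F(0)$, since the weights only change constants. By \eqref{eq:upper}, $F-\mu$ decays
exponentially along a ray in $W$, so there is $q\in W$ with $|q|=\cO(\ln M)$ and $F(q)\le\mu+1/M$.
For $r\ge\ln(M)^2$ and large $M$,
\[
  \cE(\rho(r)+q)=\cR_c(\rho(r)+q)
  \le e^{-\gamma r}\bigl(F(q)+e^{B+|q|-\Delta r}\bigr)
  \le(\mu+2/M)e^{-\gamma r}.
\]

\emph{A matching lower bound.} Suppose $\cR(w)\le1$ and $a:=\ip{w}{\baru}\ge\ln(M)^2$. Both losses
satisfy $\ell(s)\ge\ell'(s)\ge e^{s-\ell(s)}$. By \eqref{eq:lower}, each example in $I$ has loss at
most $n\cE(w)$, and $|\Pi_Sw-\barv|\le\sqrt{2\cE(w)/\lambda}$. Therefore
\[
  \cE(w)\ge\cR_c(w)\ge F(\Pi_Ww)\exp\Bigl(-\gamma a-\sqrt{2\cE(w)/\lambda}-n\cE(w)\Bigr).
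\]
Either $\cE(w)\ge\mu e^{-\gamma a}$, or $\cE(w)<\mu e^{-\gamma\ln(M)^2}$ and the last two terms of
the exponent are $o(1/M)$. In both cases $\cE(w)\ge(\mu-1/M)e^{-\gamma a}$ for large $M$. Hence all
such $w$ satisfy
\begin{equation}\label{eq:fine}
  \cR(\rho(a+\kappa)+q)\le\cR(w),
  \qquad\text{where }\kappa:=\frac1\gamma\ln\frac{\mu+2/M}{\mu-1/M}=\cO(1/M).
\end{equation}

\emph{Conclusion.} Now let $w\in\{w_t,\barw_t\}$, so that $\ln(M)^2\le M-2K\le a\le M$ by
Lemma~\ref{lem:parab}. Since $\bigl|w/|w|-\baru\bigr|^2=2(1-a/M)\le2(M^2-a^2)/M^2$, it suffices to
show $M^2-a^2=\cO(\ln(M)^2)$. For $w=\barw_t$, this follows from \eqref{eq:minnorm} and
\eqref{eq:fine}, which give $M^2\le|\barv|^2+|q|^2+(a+\kappa)^2$.

For $w=w_t$, keep the notation from the proof of Lemma~\ref{lem:parab}, and let
$H_j:=|w_j-\rho(a_j)-q|$. Let $t_0\le t$ be the first index with $a_{t_0}\ge\ln(M)^2$. Then
$a_{t_0}\le\ln(M)^2+1$, so $H_{t_0}\le h_{t_0}+|q|=\cO(\ln M)$ by \eqref{eq:height}. For $j\ge t_0$,
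the derivation of \eqref{eq:pyth}, with \eqref{eq:fine} in place of Lemma~\ref{lem:ahead}, gives
$H_{j+1}^2\le H_j^2+2\kappa\delta_j+\delta_j^2$. By Lemma~\ref{lem:step},
$\sum_j\delta_j^2\le\sum_j\eta_j|\nR(w_j)|^2\le2$. Thus
$H_t^2\le H_{t_0}^2+2\kappa M+2=\cO(\ln(M)^2)$, and
\[
  M^2-a^2=|w_t-a\baru|^2\le(H_t+|\barv|+|q|)^2=\cO(\ln(M)^2).
  \qedhere
\]
\end{proof}

\end{document}
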